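\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxh}{\hat{\boldsymbol{x}}}
\newcommand{\Xh}{\hat X}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Lookahead and Rate Loss in Successive Refinement\\
under Stage-Dependent Quadratic Distortion Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
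A progressive code serves $r$ requests from one bit stream, and each request may have its own distortion measure. In a recent Lempel--Ziv (LZ) scheme of Merhav for this problem, every stage looks ahead to all later ones. We determine what lookahead is worth, in the worst case, when the source letters are real vectors and the distortion measures are weighted squared errors with arbitrary positive semidefinite weight matrices, the first one nonsingular. Suppose that each stage knows the earlier requests, its own, and the next $h-1$. The loss is the largest amount by which the cumulative rate exceeds the joint rate-distortion function of the requests served so far. We prove that the minimax loss per dimension, taken over all dimensions, finite-variance sources and requests, is
\[
\tfrac12\log\left(\frac rh+\log h\right)+O(1),
\]
with explicit absolute constants. Hence any fixed lookahead depth loses $\frac12\log r+O(1)$. Full lookahead loses $\frac12\log\log r+O(1)$, which is still unbounded, in contrast to the half-bit bound of Lastras and Berger for a single squared-error measure. The converse holds for a white Gaussian source. Achievability uses a source-independent test channel and rests on a determinant inequality for increasing sequences of matrices. Both bounds carry over to long individual sequences over finite alphabets, with LZ random codebooks. When distortion is measured by arbitrary norms, we obtain bounds that agree up to an additive constant for $h\le r/\log^2r$, and up to a factor of two and an additive constant in general.
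\end{abstract}

\section{Introduction}

Consider a source that is described in $r$ stages. After stage $k$, the receiver must be able to reproduce it to a prescribed accuracy under a distortion measure $d_k$. The measures need not agree: one stage may emphasize certain features of the data, and the next stage others. There are usually many ways to satisfy one request, and some of them spend bits on details that later stages will not need. An encoder therefore benefits from knowing the later requests. This paper asks how large the benefit is, and how far ahead the encoder must see in order to obtain it.

The question comes from Merhav's recent work \cite{merhav26} on successive refinement of individual sequences. In the type-free scheme of that paper, a first-stage codeword is accepted only if it meets its own constraint and also leaves the second stage inexpensive. For $r>2$, Section~5 of \cite{merhav26} describes a backward recursion through all remaining stages, and argues informally that one step of lookahead cannot replace it. It does not say how much rate a shorter lookahead would lose, or how much is lost even with the full recursion.

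We answer both questions, in the worst case, for weighted squared errors on letters in $\reals^m$. Say that a scheme has \emph{horizon} $h$ if stage $k$ may consult the requests up to number $k+h-1$. Thus $h=1$ means no lookahead, $h=2$ one step, and $h=r$ full lookahead. We compare the cumulative rate after stage $k$ with the least rate of any description that satisfies the first $k$ requests. Let $\Gamma(r,h)$ be the minimax excess, in nats per dimension; the exact definition is in Section~\ref{sec:setup}. Our main result, Theorem~\ref{thm:main}, is that for all $1\le h\le r$,
\begin{equation}\label{eq:intro}
\frac12\log\left(\frac rh+\log h\right)-2\ \le\ \Gamma(r,h)\ \le\ \frac12\log\left(\frac rh+\log h\right)+3.3 .
\end{equation}
This has three consequences for the worst-case loss.
\begin{enumerate}
\item A lookahead of fixed depth saves only a constant out of $\frac12\log r$.
\item The loss is within a constant of its full-lookahead value if and only if $h=\Omega(r/\log r)$.
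\item Progressive coding has an unbounded cost, $\frac12\log\log r+O(1)$, even when all requests are known and the source is white and Gaussian.
\end{enumerate}

The two terms in (\ref{eq:intro}) have different causes. The term $r/h$ is due to ignorance: a stage should leave its error in the coordinates that will never be requested again, but it does not know which these are. The logarithmic term is due to a conflict that knowledge does not remove. Coordinates may be revisited on about $\log r$ different time scales, and each scale calls for a different division of the same distortion budget.

The harder half of (\ref{eq:intro}) is the upper bound. The weight matrices need not commute, so the problem does not split into scalar ones. The natural dyadic construction, which we use in Section~\ref{sec:norms} for general norms, produces $\log^2h$ in place of $\log h$. We obtain the correct term by duality and a determinant inequality (Lemma~\ref{lem:det}).

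\subsection{Related work}

\emph{Successive refinement.} Equitz and Cover \cite{equitzcover} characterized refinement without rate loss. Rimoldi \cite{rimoldi} found the two-stage rate region, and Effros \cite{effros} treated stationary sources with any number of stages. For individual sequences, see \cite{merhav25,merhav26}; the LZ random-coding ensemble originates in \cite{merhav23}.

\emph{Bounds on the rate loss.} The closest earlier result is that of Lastras and Berger \cite{lastrasberger}: under ordinary squared error, every memoryless source can be refined with a loss of at most half a bit per sample at each stage, whatever the number of stages. Their Gaussian test-channel argument, which is related to that of Zamir \cite{zamir}, is our Lemma~\ref{lem:cascade} in matrix form. Feng and Effros \cite{fengeffros} refined these bounds. Nayak, Tuncel, G\"und\"uz and Erkip \cite{nayak} showed that vector Gaussian sources need not be refinable under separate constraints on the components, and analyzed the loss for two components and two stages. We know of no earlier result that gives the growth of the loss with $r$, or its dependence on $h$, when the measures vary. In a single stage, Harbuzova, Ordentlich and Polyanskiy \cite{harbuzova} showed that a Gaussian vector can be coded within $0.11$ bit per dimension of the optimum by a codebook that does not depend on the weight matrix. Their encoder knows the matrix, whereas ours lacks the future ones.

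\emph{Online algorithms and privacy.} Our upper bound constructs a monotone sequence of ellipsoids. Such sequences are also studied by Makarychev, Manoj and Ovsiankin \cite{mmo}, who bound a dilation factor in terms of the dimension and an aspect ratio. We need a volume bound that depends on neither. The first instance in our converse adapts the triangular adversary of online matching \cite{kvv}. Section~\ref{sec:norms} uses the norm-exponential noise of Hardt and Talwar \cite{hardttalwar}, and a binary tree in the spirit of \cite{dnpr,css}.

\subsection{Why quadratic measures}

Some structure is needed for any bound in terms of $r$ alone. Let a letter consist of two independent parts, of $b$ and $2b$ fair bits. Suppose that Stage~1 asks for either part and Stage~2 for the longer one. If Stage~1 supplies the shorter part with probability $\alpha$, the two losses are at least $(1-\alpha)b$ and $\alpha b$ bits. So for arbitrary measures the loss is unbounded already at $r=2$. Weighted squared errors are the natural extension of the setting of \cite{lastrasberger}, and they occur in practice. For example, JPEG~2000 allows the frequency weights to change from one quality layer to the next \cite{zeng}.

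\subsection{Relation to the backward recursion of \cite{merhav26}}

Our horizon limits what a stage knows, and places no limit on its search method. The converse therefore covers any search of depth $h-1$ whose parameters are also chosen without reference to the requests beyond that depth. On the achievability side, our lookahead never examines the data. It is a convex program in the weight matrices, and its output is a single-letter test channel. The guarantee differs accordingly. The scheme of \cite{merhav26} aims at every point of the rate region of the given sequence, while ours attains the worst-case loss up to a constant. Our codeword search uses joint types, so it is not type-free in the sense of \cite{merhav26}.

\subsection{Outline}

Section~\ref{sec:setup} defines the loss. Section~\ref{sec:main} proves (\ref{eq:intro}), and shows that a fixed horizon has unbounded loss already in two dimensions. Section~\ref{sec:lz} treats individual sequences, and Section~\ref{sec:norms} general norms. Section~\ref{sec:summary} concludes. The determinant inequality is proved in the appendix.

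\section{Formulation and Notation Conventions}
\label{sec:setup}

Logarithms are natural, and all rates and codelengths are expressed in nats. For symmetric matrices, $B\succeq S$ means that $B-S$ is positive semidefinite, and $B\succ0$ that $B$ is positive definite. For $m\times m$ matrices $B,S\succeq0$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\det(BS)\le\big(\tr(BS)/m\big)^m .
\end{equation}

A \emph{source} is a random block $X=(X[1],\dots,X[\ell])$ of $\ell$ letters in $\reals^m$. Its joint law is arbitrary, subject to finite second moments. In Section~\ref{sec:lz} it will be the empirical block distribution of an individual sequence.

A \emph{request sequence} is a list of $m\times m$ matrices $A_1,\dots,A_r\succeq0$ with $A_1\succ0$. The $k$-th distortion measure is
\[
d_k(x,\hat x)\dfn(x-\hat x)^TA_k(x-\hat x),
\]
extended additively to blocks and sequences. The distortion level is absorbed into $A_k$: a reproduction block $\Xh_k$ \emph{meets request $k$} if $E\,d_k(X,\Xh_k)\le\ell m$. Write $\Xh^k=(\Xh_1,\dots,\Xh_k)$. The benchmark for stage $k$ is the joint rate-distortion function
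\begin{equation}
R_k(X)\dfn\inf\Big\{\tfrac1\ell I(X;\Xh^k):\ \Xh_j\text{ meets request $j$ for every }j\le k\Big\}.
\end{equation}
The benchmark must meet the earlier requests too, so the loss defined below counts only the cost of serving them progressively.

Fix $1\le h\le r$. A \emph{policy with horizon $h$} assigns to every request sequence a conditional law of $\Xh^r$ given $X$, such that
\begin{enumerate}
\item[(i)] $\Xh_k$ meets request $k$ for every $k$, and
\item[(ii)] the law of $(X,\Xh^k)$ depends only on the matrices $A_j$ with $j\le k+h-1$.
\end{enumerate}
Its \emph{loss} on a request sequence is
\[
\max_{1\le k\le r}\ \frac1m\Big[\tfrac1\ell I(X;\Xh^k)-R_k(X)\Big].
\]
We define
\begin{equation}
\Gamma(r,h)\dfn\sup_{m,\,\ell,\,X}\ \inf_{\text{policy}}\ \sup_{A_1,\dots,A_r}\ \text{loss},
\qquad
\Lambda\dfn\frac rh+\log h .
\end{equation}
The policy may depend on the law of the source. For $h=r$, condition (ii) is void, and $\Gamma(r,r)$ is the worst-case rate loss of successive refinement itself.

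We divide the stages into $g\dfn\lceil r/h\rceil$ \emph{windows}. Window $b$ runs from stage $(b-1)h+1$ to stage $e_b\dfn\min(bh,r)$. With horizon $h$, every stage sees all the requests in its window, and the first stage of a window sees none from later windows.

\subsection{A general test-channel tool}

The error covariances allowed by the first $k$ requests form the set
\[
\calC_k\dfn\{S\succeq0:\ \tr(A_jS)\le m\text{ for all }j\le k\}.
\]
These sets are convex, compact and decreasing in $k$. Let $S_k\succ0$ maximize the determinant on $\calC_k$. Differentiating $\log\det$ along a segment that starts at $S_k$ gives
\begin{equation}\label{eq:john}
\tr(S_k^{-1}S)\le m\qquad\text{for every }S\in\calC_k .
\end{equation}

Given $\Sigma_1\succeq\dots\succeq\Sigma_r\succ0$, let $N_r$ have i.i.d.\ $\calN(0,\Sigma_r)$ letters. Obtain $N_{k-1}$ by adding independent $\calN(0,\Sigma_{k-1}-\Sigma_k)$ letters to $N_k$. All the noises are independent of $X$. We call $\Xh_k=X+N_k$, $1\le k\le r$, the \emph{Gaussian cascade}. The law of $(N_1,\dots,N_k)$ depends only on $\Sigma_1,\dots,\Sigma_k$.

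\begin{lemma}[Gaussian cascade]\label{lem:cascade}
If $\tr(A_k\Sigma_k)\le m$ for every $k$, then the cascade meets all the requests, and for every source and every $k$,
\[
\tfrac1\ell I(X;\Xh^k)\le R_k(X)+\frac12\log\frac{2^m\det S_k}{\det\Sigma_k}.
\]
\end{lemma}

\begin{proof}
The distortion claim is immediate. Let $V$ be any tuple admissible in the definition of $R_k(X)$, with $(X,V)$ independent of the noises. Put $Z=X-E[X|V]$ and $S=\frac1\ell\sum_tE\,Z[t]Z[t]^T$. The conditional mean minimizes every quadratic distortion, so $S\in\calC_k$. The earlier reproductions are obtained from $\Xh_k$ by adding independent noise. Hence
\begin{align*}
I(X;\Xh^k)=I(X;X+N_k)&\le I(X;V)+I(X;X+N_k|V)\\
&\le I(X;V)+I(Z;Z+N_k)\\
&\le I(X;V)+\frac\ell2\log\frac{\det(S+\Sigma_k)}{\det\Sigma_k},
\end{align*}
by the Gaussian maximum-entropy bound and the concavity of $\log\det$. Since $\Sigma_k\preceq\Sigma_j$ for $j\le k$, we have $\Sigma_k\in\calC_k$. Thus $(S+\Sigma_k)/2\in\calC_k$, and $\det(S+\Sigma_k)\le2^m\det S_k$. Take the infimum over $V$.
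\end{proof}

If $A_1\preceq\dots\preceq A_r$, we may take $\Sigma_k=S_k=A_k^{-1}$, and the lemma gives the half-bit bound of \cite{lastrasberger}. In general the matrices $S_k$ are not ordered, and the problem is to find an ordered sequence whose determinants are not much smaller.

\section{The worst-case loss}
\label{sec:main}

\begin{theorem}[Loss with horizon $h$]\label{thm:main}
For all $1\le h\le r$,
\[
\tfrac12\log\Lambda-2\ \le\ \Gamma(r,h)\ \le\ \tfrac12\log\Lambda+3.3 .
\]
The lower bound holds with i.i.d.\ $\calN(0,I_m)$ letters and diagonal requests, for a suitable $m=m(r,h)$ and every $\ell$. The upper bound is attained, in every dimension, by a Gaussian cascade that does not depend on the source.
\end{theorem}

\subsection{Converse}
\label{sec:converse}

For diagonal requests, a policy divides distortion among the coordinates. We first state a lower bound for this allocation problem. Operations and inequalities on vectors are coordinatewise, and $\av{f}\dfn\frac1m\sum_if(i)$.

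\begin{lemma}[Allocation bound]\label{lem:alloc}
For all $1\le h\le r$ there are a dimension $m$ and a finite family $\calF$ of sequences $(a_1,\dots,a_r)$ of nonnegative vectors in $\reals^m$, with $a_1$ strictly positive, that have the following property. Suppose that each member of $\calF$ is assigned vectors $\sigma_1\ge\dots\ge\sigma_r\ge0$, where $\av{a_k\sigma_k}\le1$ and $\sigma_k$ depends only on the $a_j$ with $j\le k+h-1$. Then there are a member of $\calF$, a stage $t$ and a vector $s\in(0,\frac14]^m$ such that
\begin{equation}\label{eq:alloc}
\av{a_ks}\le1\quad\text{for all }k\le t,
\qquad\text{and}\qquad
\av{\log\frac s{\sigma_t}}\ge\log\frac\Lambda{40}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates are abandoned in an unknown order.} Let $m=g$. The family is indexed by the permutations $\pi$ of $\{1,\dots,g\}$. Put $\calA_b=\{\pi(b),\dots,\pi(g)\}$. Throughout window $b$, let $a_k$ equal $g2^b$ on $\calA_b$ and zero elsewhere. The constraint in this window is
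\[
\sum_{i\in\calA_b}\sigma_k(i)\le2^{-b}.
\]
We choose $\pi$ one value at a time. The values $\pi(1),\dots,\pi(b-1)$ determine the requests through window $b$, and hence determine $\sigma_{(b-1)h+1}$. Let $\pi(b)$ minimize this vector over $\calA_b$. By monotonicity,
\[
\sigma_r(\pi(b))\le\frac{2^{-b}}{g-b+1}.
\]
The vector $s(\pi(b))=2^{-b-1}$ satisfies all the constraints, and
\begin{equation}\label{eq:inst1}
\av{\log\frac s{\sigma_r}}\ge\frac1g\log g!-\log2\ge\log\frac g{2e}.
\end{equation}

\emph{Step 2: coordinates are revisited on many time scales.} Assume $r\ge4$, and let $J=\lfloor\log_2r\rfloor-1$, so that $2^{J+1}\le r$. This time the family has a single member. The coordinates are the pairs $(j,i)$ with $1\le j\le J$ and $1\le i\le2^J$, and we call $j$ the class of the coordinate. Let $a_1\equiv1$. A stage $k\ge2$ \emph{calls} $(j,i)$ if $k\equiv i\pmod{2^j}$. Let $a_k(j,i)=J2^{j+k}$ on the called coordinates, and zero on the others. A fraction $2^{-j}$ of class $j$ is called, so for every vector $f$ and every $k\ge2$,
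\begin{equation}\label{eq:called}
\av{a_kf}=2^k\sum_{j=1}^J\big(\text{mean of $f$ over the coordinates of class $j$ called by $k$}\big).
\end{equation}

For $2^J<t\le2^{J+1}$, let $\tau=\tau_t(j,i)\ge2$ be the last stage, up to and including $t$, that calls $(j,i)$. Define
\[
s_t(j,i)=\frac{2^{-\tau}}3\cdot\frac{t-\tau+1}{2^j}\le\frac1{12}.
\]
Clearly $\av{a_1s_t}\le1$. Let $2\le k\le t$ and $u=t-k$, and apply (\ref{eq:called}) to $s_t$. If $2^j\ge u+1$, the called coordinates of class $j$ have $\tau=k$, and the class contributes $(u+1)2^{-j}/3$. These terms add up to at most $2/3$. If $2^j\le u$, the called coordinates have $\tau\ge k+2^j$, and the class contributes at most $2^{-2^j}/3$. These terms add up to at most $1/3$. Thus $\av{a_ks_t}\le1$ for all $k\le t$. Within class $j$, the number $t-\tau+1$ is equidistributed over $\{1,\dots,2^j\}$. Using $n!\ge(n/e)^n$, we get
\begin{equation}\label{eq:bench}
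\av{\log(2^{\tau_t}s_t)}\ge-\log(3e).
\end{equation}

Now consider the assigned vectors. We have $\sigma_t(j,i)\le\sigma_\tau(j,i)$, and each call to a coordinate of class $j$ is the last call for at most $2^j$ values of $t$. Therefore
\[
\sum_{t=2^J+1}^{2^{J+1}}\av{2^{\tau_t}\sigma_t}\le\frac1J\sum_{k=2}^{2^{J+1}}\av{a_k\sigma_k}\le\frac{2^{J+1}}J .
\]
So some $t$ has $\av{2^{\tau_t}\sigma_t}\le2/J$. For this $t$, Jensen's inequality and (\ref{eq:bench}) give
\begin{equation}\label{eq:inst2}
\av{\log\frac{s_t}{\sigma_t}}\ge\log\frac J{6e}.
\end{equation}

\emph{Step 3: choose the better family.} For $r\ge4$ we have $\log h\le(J+2)\log2\le3J\log2$, whence
\[
\Lambda\le g+3J\log2\le(2e+18e\log2)\max\Big\{\frac g{2e},\frac J{6e}\Big\}\le40\max\Big\{\frac g{2e},\frac J{6e}\Big\}.
\]
Thus one of (\ref{eq:inst1}) and (\ref{eq:inst2}) gives (\ref{eq:alloc}). For $r\le3$ we have $\Lambda\le3$, and (\ref{eq:inst1}) suffices.
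\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $m$ and $\calF$ from Lemma~\ref{lem:alloc}, let $A_k=\mathrm{diag}(a_k)$, and let the letters be i.i.d.\ $\calN(0,I_m)$. Given a policy, let $\sigma_k(i)$ be the smallest mean squared error per letter in coordinate $i$ among $\Xh_1,\dots,\Xh_k$. These vectors satisfy the hypotheses of the lemma, which supplies a request sequence, a stage $t$ and a vector $s$. The usual converse for independent Gaussian components gives
\begin{equation}\label{eq:slb}
\tfrac1\ell I(X;\Xh^t)\ge\frac m2\av{\log\frac1{\sigma_t}}.
\end{equation}
On the other hand, adding $\calN(0,\mathrm{diag}(s))$ noise to each letter meets the first $t$ requests. So for any source whose $i$-th coordinate has second moment $v(i)$, averaged over the letters,
\begin{equation}\label{eq:gub}
R_t(X)\le\frac m2\av{\log\Big(1+\frac vs\Big)}.
\end{equation}
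Here $v\equiv1$ and $1+1/s\le5/(4s)$. By (\ref{eq:alloc}), the loss is at least $\frac12\log(\Lambda/50)$, and $50<e^4$.
\end{proof}

\subsection{Achievability}

The following inequality is the main tool. One may think of $G_j$ as matrix-valued work that joins a queue at time $t_{j-1}$, and of $Q$ as a nondecreasing service rate. The hypothesis says that the service never runs ahead of the arrivals.

\begin{lemma}[Determinant inequality]\label{lem:det}
Let $0=t_0\le t_1\le\dots\le t_h=1$. Let $0\prec Q_1\preceq\dots\preceq Q_h$ and $G_1,\dots,G_h\succeq0$ be $m\times m$ matrices such that
\begin{equation}\label{eq:queue}
\sum_{j\le k}(t_j-t_{j-1})Q_j\preceq\sum_{j\le k}G_j,\qquad1\le k\le h .
\end{equation}
For $t_{k-1}<t<t_k$, put $Q(t)=Q_k$ and $B(t)=\sum_{j\le k}G_j/(t-t_{j-1})$. Then
\[
\int_0^1\log\det Q(t)\,dt\le m+\int_0^1\log\det B(t)\,dt .
\]
\end{lemma}

The proof is in Appendix~\ref{app:det}. We use the lemma to handle one window, whose stages we number $1,\dots,h$. The extra matrix $A_0$ below will account for what the earlier windows have revealed.

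\begin{lemma}[One window]\label{lem:window}
Let $A_0,A_1,\dots,A_h\succeq0$ with $A_0+A_1\succ0$, and let $\beta\ge0$. Let $S_1,\dots,S_h\succ0$ satisfy
\[
\tr(A_0S_k)\le2\beta m,\qquad\tr(A_jS_k)\le m\qquad(1\le j\le k\le h).
\]
Then there are $T_1\succeq\dots\succeq T_h\succ0$ such that $\tr(A_0T_1)\le m$ and, for every $k\ge1$,
\[
\tr(A_kT_k)\le m,\qquad\det S_k\le\big[37(\beta+2+\log h)\big]^m\det T_k .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} Write $T_0=T_1$. Minimize $\gamma\in\reals$ over the convex cone of chains $T_1\succeq\dots\succeq T_h\succ0$, subject to
\[
\log\det S_k-\log\det T_k\le m\gamma\quad(1\le k\le h),\qquad
\tr(A_jT_j)\le m\quad(0\le j\le h).
\]
The feasible matrices are bounded because $A_0+A_1\succ0$, and an upper bound on $\gamma$ keeps their determinants away from zero. So the minimum is attained. From now on $(\gamma,T)$ denotes a minimizer.

The program is convex, and all the displayed constraints are strict when the $T_k$ equal a small multiple of the identity and $\gamma$ is large. Hence there are multipliers $\mu_k,\lambda_j\ge0$, with $\sum_k\mu_k=1$, that satisfy complementary slackness and for which $T$ minimizes
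\[
-\sum_{k=1}^h\mu_k\log\det T_k+\sum_{j=0}^h\lambda_j\tr(A_jT_j)
\]
over the whole cone. Put
\[
Q_k=T_k^{-1},\qquad t_k=\mu_1+\dots+\mu_k,\qquad G_1=\lambda_0A_0+\lambda_1A_1,\qquad G_j=\lambda_jA_j\quad(j\ge2).
\]

We use two perturbations that stay in the cone. Scaling all the $T_k$ by a common factor shows that $\sum_j\lambda_j\tr(A_jT_j)=m$. By complementary slackness, $\sum_j\lambda_j=1$. Next, add $\epsilon Z$ to each of $T_1,\dots,T_k$, where $Z\succeq0$. The derivative at $\epsilon=0^+$ is nonnegative, so
\[
\tr\Big(Z\sum_{j\le k}(G_j-\mu_jQ_j)\Big)\ge0 .
\]
Since $Z\succeq0$ is arbitrary, (\ref{eq:queue}) holds.

\emph{Step 2: reduction to a scalar integral.} For $t_{k-1}<t<t_k$, let
\[
w(t)=\sum_{j=1}^k\frac{\lambda_j}{t-t_{j-1}} .
\]
The hypotheses on $S_k$ give $\tr(B(t)S_k)\le m(2\beta/t+w(t))$ on this interval. By complementary slackness, Lemma~\ref{lem:det} and (\ref{eq:amgm}),
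\[
\gamma=\frac1m\sum_k\mu_k\log\det(Q_kS_k)\le1+\int_0^1\log\Big(\frac{2\beta}t+w(t)\Big)dt .
\]
Jensen's inequality, applied to the square root of $2\beta/t+w(t)$, now gives
\begin{equation}\label{eq:gamma}
e^{\gamma-1}\le\Big(\sqrt{8\beta}+\int_0^1\sqrt{w(t)}\,dt\Big)^2 .
\end{equation}

\emph{Step 3: the integral.} Let $c=2+\log h$ and $q=1/c\le\frac12$. The function $x^{1-q}$ is subadditive and concave, so
\[
\int_0^1w(t)^{1-q}dt\le\sum_{j=1}^h\lambda_j^{1-q}\int_0^1a^{q-1}da\le c\,h^q .
\]
By monotonicity of power means,
\[
\Big(\int_0^1\sqrt{w(t)}\,dt\Big)^2\le(c\,h^q)^{1/(1-q)}=c\cdot c^{1/(c-1)}\cdot h^{1/(c-1)}\le c\cdot2\cdot e .
\]
Substituting in (\ref{eq:gamma}) and using the Cauchy--Schwarz inequality, we obtain
\[
e^\gamma\le e(8+2e)(\beta+c)\le37(\beta+c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $S_k$ again be the determinant maximizer on $\calC_k$, and put
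\[
H_b=2\sum_{b'<b}S_{e_{b'}}^{-1},\qquad1\le b\le g+1 .
\]
For $k$ in window $b$, (\ref{eq:john}) gives $\tr(H_bS_k)\le2(b-1)m$. Apply Lemma~\ref{lem:window} to the requests of this window, with $A_0=H_b$ and $\beta=b-1$. Its definiteness hypothesis holds because $A_1\succ0$, and $H_b\succ0$ for $b\ge2$. A last window with fewer than $h$ stages only improves its bound. With the resulting matrices $T_k$, define
\begin{equation}\label{eq:sigma}
\Sigma_k^{-1}=H_b+2\,(T_k+S_{e_b})^{-1},\qquad k\text{ in window }b .
\end{equation}

The right-hand side is nondecreasing within the window and lies between $H_b$ and $H_{b+1}$. Hence $\Sigma_1\succeq\dots\succeq\Sigma_r$. Also $\Sigma_k\preceq(T_k+S_{e_b})/2$ and $S_{e_b}\in\calC_k$, so $\tr(A_k\Sigma_k)\le m$. The matrices $\Sigma_1,\dots,\Sigma_k$ involve only the requests up to $e_b\le k+h-1$. The Gaussian cascade is therefore a policy with horizon $h$.

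Finally, $\tr(\Sigma_k^{-1}T_k)\le\tr(H_bT_k)+2m\le3m$, so $\det T_k\le3^m\det\Sigma_k$ by (\ref{eq:amgm}). Since $\beta+2+\log h\le\Lambda+2\le3\Lambda$, we get
\begin{equation}\label{eq:vol}
\det S_k\le(333\Lambda)^m\det\Sigma_k,\qquad1\le k\le r .
\end{equation}
By Lemma~\ref{lem:cascade}, the loss is at most $\frac12\log(666\Lambda)<\frac12\log\Lambda+3.3$.
\end{proof}

\subsection{Lookahead in two dimensions}

The dimension in Lemma~\ref{lem:alloc} grows with $r$. The need for lookahead does not depend on this. If the requests may rotate, a fixed horizon has logarithmic loss already in the plane, where full lookahead loses at most $\frac12\log(1+\log r)+3.3$ by Theorem~\ref{thm:main}.

\begin{proposition}[Planar converse]\label{prop:plane}
Let $\ell=1$, $X\sim\calN(0,I_2)$ and $g=\lceil r/h\rceil\ge3$. Every policy with horizon $h$ has loss at least $\frac14\log\frac{g-2}{128}$ on some request sequence.
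\end{proposition}

\begin{proof}
Write $X=(Y_1,Y_2)$. For signs $\xi_1,\dots,\xi_g\in\{-1,1\}$, define the linear forms
\[
\phi_b=Y_1+Y_2\sum_{j\le b}\xi_jg^{-j}.
\]
In window~1 use $A_k=I_2$, which the zero reproduction meets. In window $b\ge2$, use the rank-one request that $\phi_b$ be reproduced with root-mean-square (rms) error at most $2g^{-b-1}$.

Let $V$ be $\phi_g$ plus independent Gaussian noise of standard deviation $g^{-g-1}$. As an estimate of $\phi_b$, it has rms error at most $\sum_{j=b+1}^{g+1}g^{-j}\le2g^{-b-1}$. The variance of $\phi_g$ is at most $5/4$. So for every choice of signs,
\begin{equation}\label{eq:plane1}
R_r(X)\le I(X;V)\le(g+1)\log g+\tfrac12\log2 .
\end{equation}

Now let $\hat\phi_b$ be the policy's reproduction of $\phi_b$ at the first stage of window $b$. Put $\eta_b=g^{b+1}(\hat\phi_b-\phi_b)$, so that $E\eta_b^2\le4$ for $b\ge2$. For $3\le b\le g$,
\begin{equation}\label{eq:plane2}
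g^b\xi_b(\hat\phi_b-\hat\phi_{b-1})=Y_2+\frac{\xi_b\eta_b}g-\xi_b\eta_{b-1}.
\end{equation}
Draw the signs uniformly and independently of $X$. The horizon condition makes $\xi_b$ independent of $(\xi_1,\dots,\xi_{b-1},\eta_2,\dots,\eta_{b-1})$. Hence the terms $\xi_b\eta_{b-1}$ are orthogonal. The average of the left-hand sides of (\ref{eq:plane2}) thus estimates $Y_2$ with rms error at most
\[
\frac2g+\frac2{\sqrt{g-2}}\le\frac4{\sqrt{g-2}} .
\]
Fix signs for which this bound holds. The map $X\mapsto(\phi_g,Y_2)$ has determinant one, so the maximum-entropy bound gives
\[
I(X;\Xh^r)\ge-\log\Big(2g^{-g-1}\cdot\frac4{\sqrt{g-2}}\Big)=(g+1)\log g+\frac12\log\frac{g-2}{64}.
\]
Subtract (\ref{eq:plane1}) and divide by $m=2$.
\end{proof}

\section{From random blocks to individual sequences}
\label{sec:lz}

Let $\calX\subset\reals^m$ be a finite alphabet, and let $\ell$ divide $n$. For $\bx\in\calX^n$, write $R_k^\ell(\bx)$ for $R_k(X)$ when $X$ has the empirical distribution of the non-overlapping $\ell$-blocks of $\bx$.

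In a \emph{code with horizon $h$}, the $k$-th encoder maps $\bx$ to a binary string of length $L_k(\bx)$, and the $k$-th decoder maps the first $k$ strings to $\bxh_k\in(\reals^m)^n$. Both may depend on the requests up to number $k+h-1$, but not on later ones. The code \emph{serves} a request sequence if $d_k(\bx,\bxh_k)\le nm$ for all $k$ and all $\bx$.

As in \cite{merhav26}, the stage-$k$ codebook for a history $\bxh^{k-1}=(\bxh_1,\dots,\bxh_{k-1})$ will be drawn i.i.d.\ from
\[
U_k(\bxh_k|\bxh^{k-1})\propto\exp\{-LZ(\bxh_k|\bxh^{k-1})\}
\]
over a finite reproduction alphabet. Here $LZ$ is the length of the conditional LZ code \cite{ziv85}, or of the ordinary one \cite{zivlempel} when $k=1$. We use one known fact, which combines Kraft's inequality with Ziv's inequality and its conditional version (\cite{zivlempel,merhav00}; see \cite[Lemmas 3 and 4]{merhav26}). For fixed finite alphabets and all sequences,
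\begin{equation}\label{eq:ziv}
-\log U_k(\bxh_k|\bxh^{k-1})\le\frac n\ell\hat H(\Xh_k|\Xh^{k-1})+n\Delta_n(\ell),
\end{equation}
where $\lim_{\ell\to\infty}\limsup_{n\to\infty}\Delta_n(\ell)=0$. The symbols $\hat H$ and $\hat I$ refer to the joint empirical distribution of the $\ell$-blocks.

\begin{theorem}[Individual sequences]\label{thm:ind}
Fix $1\le h\le r$.
\begin{enumerate}
\item[(a)] There are a dimension $m$, a finite $\calX\subset\reals^m$ and a finite family of request sequences with the following property. For every $\ell$, every sufficiently large multiple $n$ of $\ell$, and every code with horizon $h$ that serves the family, there are a member of the family, a stage $t$ and a sequence $\bx$ such that
\[
\frac1n\sum_{j\le t}L_j(\bx)\ge R_t^\ell(\bx)+m\big(\tfrac12\log\Lambda-2\big).
\]
\item[(b)] For every $m$ and every finite $\calX\subset\reals^m$, there are codes with horizon $h$, indexed by $(\ell,n)$ and with codebooks drawn from the measures $U_k$, with the following property. For every request sequence, every sufficiently large $\ell$, and every sufficiently large multiple $n$ of $\ell$, the code serves the requests and
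\[
\frac1n\sum_{j\le k}L_j(\bx)\le R_k^\ell(\bx)+m\big(\tfrac12\log\Lambda+4\big)
\qquad\text{for all $k$ and all }\bx\in\calX^n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} Use the requests of Section~\ref{sec:converse}, and let $Y\sim\calN(0,I_m)$. Let $\psi$ round each coordinate toward zero onto a finite grid. Choose the grid fine and wide enough that $E\,d_k(Y,\psi(Y))\le10^{-4}m$ for every request in the family. Let $\calX$ be the range of $\psi$.

Apply the code to the sequence $\boldsymbol X$ obtained by rounding $n$ independent copies of $Y$. By Minkowski's inequality, its outputs reproduce the Gaussian letters with expected distortion at most $1.01^2m$ per letter. Define $\sigma_k$ as before, relative to the Gaussian letters, and apply Lemma~\ref{lem:alloc} to the vectors $\sigma_k/1.01^2$. For the resulting requests, $t$ and $s$, let $H$ be the joint entropy of the first $t$ strings. By (\ref{eq:slb}),
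\[
\frac Hn\ge\frac m2\av{\log\frac1s}+\frac m2\log\frac\Lambda{41}.
\]
Apply (\ref{eq:gub}) to each empirical distribution. Rounding toward zero does not increase second moments, so Jensen's inequality gives $E\,R_t^\ell(\boldsymbol X)\le\frac m2\av{\log\frac5{4s}}$. Hence
\begin{equation}\label{eq:entropy}
\frac Hn\ge E\,R_t^\ell(\boldsymbol X)+\frac m2\log\frac\Lambda{52}.
\end{equation}
Suppose that the claimed inequality fails for every $\bx$. Since $R_t^\ell(\bx)\le\log|\calX|$, the first $t$ lengths are then $O(n)$, and so $H\le E\sum_{j\le t}L_j(\boldsymbol X)+O(\log n)$. This contradicts (\ref{eq:entropy}) for large $n$, because $52<e^4$.

\emph{(b) Step 1: a finite test channel.} Take the cascade with covariances $\Sigma_k/2$, where $\Sigma_k$ is given by (\ref{eq:sigma}). Its $k$-th output has expected distortion at most $m/2$ for each input letter. Quantize this output to a finite grid, chosen from $\calX$, $A_k$ and $\Sigma_k$ so that the expected distortion is at most $3m/4$ for each $x\in\calX$. This gives a single-letter channel $W(\hat x_1,\dots,\hat x_r|x)$ with finite alphabets. The law of its first $k$ outputs depends only on the requests up to $k+h-1$. Apply $W$ independently to the letters of any block $X$ over $\calX$. By data processing, Lemma~\ref{lem:cascade} and (\ref{eq:vol}),
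\begin{equation}\label{eq:finite}
\tfrac1\ell I(X;\Xh^k)\le R_k(X)+\frac m2\log(1332\Lambda)\le R_k(X)+m\big(\tfrac12\log\Lambda+3.6\big).
\end{equation}

\emph{Step 2: the target at stage $k$.} Suppose that $\bxh^{k-1}$ has been chosen. For each value $v$ of an $\ell$-block of $(\bx,\bxh^{k-1})$, let $n_v$ be its number of occurrences. Let $W_k(y|v)$ be the conditional probability, under $W$, that the $k$-th output block is $y$. Round each number $n_vW_k(y|v)$ up or down so that their sum over $y$ remains $n_v$. Let $\calE_k$ be the set of all $\bxh_k$ with these joint counts.

By induction on $k$, choosing $\bxh_k\in\calE_k$ keeps the joint block type within $O(1/n)$ of the law obtained by passing the block type of $\bx$ through $W$. The constant does not depend on $\bx$. So for large $n$ the distortion constraints hold, and the empirical mutual informations are within $o(1)$ of those in (\ref{eq:finite}), uniformly in $\bx$. By type counting,
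\[
\log|\calE_k|\ge\frac n\ell\hat H(\Xh_k|X,\Xh^{k-1})-O(\log n).
\]
Summing the bound (\ref{eq:ziv}) on $U_k$ over $\calE_k$, we obtain
\begin{equation}\label{eq:target}
-\log U_k(\calE_k|\bxh^{k-1})\le\frac n\ell\hat I(X;\Xh_k|\Xh^{k-1})+n\Delta_n(\ell)+O(\log n).
\end{equation}

\emph{Step 3: the codebooks.} The probability that the first $\lceil n^2/U_k(\calE_k|\bxh^{k-1})\rceil$ codewords all miss $\calE_k$ is at most $e^{-n^2}$. There are only exponentially many pairs $(\bx,\bxh^{k-1})$. So for large $n$, the stage-$k$ codebooks can be fixed so that this never happens, and the choice involves no request beyond $k+h-1$. The encoder sends the index of the first codeword in $\calE_k$. Its length is at most the right-hand side of (\ref{eq:target}) plus $O(\log n)$. Sum over the stages, and use the chain rule and (\ref{eq:finite}). The remaining term, at most $r\Delta_n(\ell)+o(1)$ per letter, is below $0.4m$ when $\ell$ and then $n$ are large.
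\end{proof}

\section{Extension to arbitrary norms}
\label{sec:norms}

Now let $d_k(x,\hat x)=\|x-\hat x\|_k$, where $\|\cdot\|_1,\dots,\|\cdot\|_r$ are arbitrary seminorms on $\reals^m$, indexed by the stage, and the first is a norm. Keep all the other definitions of Section~\ref{sec:setup}, and denote the minimax loss by $\Gamma_{\rm norm}(r,h)$.

\begin{theorem}[Arbitrary norms]\label{thm:norms}
For all $1\le h\le r$,
\[
\log\Big(\frac rh+\log h\Big)-4\ \le\ \Gamma_{\rm norm}(r,h)\ \le\ \log\Big(\frac rh+\log^2h\Big)+4 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: converse.} Take the family of Lemma~\ref{lem:alloc}, the seminorms $\|z\|_k=\sum_ia_k(i)|z_i|$, and i.i.d.\ $\calN(0,I_m)$ letters. Define $\sigma_k$ as before, with mean absolute errors. A scalar with mean absolute value $\sigma$ has differential entropy at most $\log(2e\sigma)$. Therefore
\[
\tfrac1{\ell m}I(X;\Xh^t)\ge\av{\log\frac1{\sigma_t}}+\frac12\log\frac\pi{2e}.
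\]
Gaussian noise with variances $\pi s(i)^2/2$ meets the first $t$ requests. Since $s\le\frac14$, this gives
\[
\tfrac1mR_t(X)\le\av{\log\frac1s}+\frac12\log\Big(\frac2\pi+\frac1{16}\Big).
\]
By (\ref{eq:alloc}), the loss is at least $\log(\Lambda/40)-0.1\ge\log\Lambda-4$.

\emph{Step 2: the noises.} For a norm $\nu$, let $f_\nu$ be the probability density proportional to $e^{-\nu(z)}$. By scaling, $\nu$ has mean $m$ under $f_\nu$. Moreover, the dilates of $f_\nu$ maximize differential entropy for a given mean of $\nu$. Hence, if $N$ has $\ell$ i.i.d.\ $f_\nu$ letters and is independent of a block $Z$, then
\begin{equation}\label{eq:normcap}
I(Z;Z+N)\le\ell m\log\Big(1+\frac1{\ell m}\sum_tE\,\nu(Z[t])\Big).
\end{equation}
Let $\nu_u$ minimize $\int e^{-\nu}$ over the convex combinations $\nu$ of $\|\cdot\|_1,\dots,\|\cdot\|_u$. A minimizer exists by Fatou's lemma, and it is a norm because the minimum is finite. Let the blocks $N_u$, $1\le u\le r$, be independent of each other and of $X$, with i.i.d.\ $f_{\nu_u}$ letters. Differentiating the integral as $\nu$ moves from $\nu_u$ toward $\|\cdot\|_j$ gives
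\begin{equation}\label{eq:normnoise}
E\|N_u[t]\|_j\le m\qquad\text{for all }j\le u .
\end{equation}

\emph{Step 3: the policy.} Arrange the stages in a binary search tree. Its root is $e_1$, and $e_{b+1}$ is the right child of $e_b$. The left subtree of $e_b$ is a balanced tree on the other stages of window $b$, with at most $J\dfn\lceil\log_2h\rceil$ levels. Put $\epsilon_u=\frac12$ for $u\in\{e_1,\dots,e_g\}$, and $\epsilon_u=1/(2J)$ for the other stages. Let $\mathcal P_k$ be the path from the root to $k$, including $k$, and define
\[
\Xh_k=X+\sum_{u\in\mathcal P_k,\ u\ge k}\epsilon_uN_u .
\]
The stages in this sum lie in the window of $k$, so the policy has horizon $h$. Their coefficients add up to at most one, so request $k$ is met by (\ref{eq:normnoise}).

\emph{Step 4: the rate.} Fix $k$, and let $\calL=\{u\in\mathcal P_k:u\le k\}$. Every stage $j\le k$ either belongs to $\calL$ or lies in the left subtree of a member of $\calL$. In both cases, the sum defining $\Xh_j$ contains exactly one term with $u\in\calL$. Thus $\Xh^k$ is a function of
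\[
Y=(X+\epsilon_uN_u)_{u\in\calL}
\]
and of noises that are independent of $(X,Y)$. It follows that $I(X;\Xh^k)\le I(X;Y)$. Put
\[
\nu=\sum_{u\in\calL}\frac{\nu_u}{\epsilon_u},\qquad K=\sum_{u\in\calL}\frac1{\epsilon_u}\le2g+2J^2,
\]
and let $\tilde X=X+N$, where $N$ is a further independent block of i.i.d.\ $f_\nu$ letters. The triangle inequality shows that the conditional density $p(y|x)$ of $Y$ given $X$ satisfies $\log[p(y|x)/p(y|\tilde x)]\le\sum_t\nu(x[t]-\tilde x[t])$. Therefore
\[
I(X;Y|\tilde X)\le E\log\frac{p(Y|X)}{p(Y|\tilde X)}\le\ell m .
\]

Let $V$ be admissible in the definition of $R_k(X)$, and let $X'$ be a conditionally independent copy of $X$ given $V$. Take $(X,V,X')$ independent of the noises. By the triangle inequality, $Z=X-X'$ has $\sum_tE\|Z[t]\|_j\le2\ell m$ for all $j\le k$. Hence $\sum_tE\,\nu(Z[t])\le2K\ell m$, and (\ref{eq:normcap}) gives
\[
I(X;\tilde X)\le I(X;X')+I(Z;Z+N)\le I(X;V)+\ell m\log(1+2K).
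\]
Since $I(X;Y)\le I(X;\tilde X)+I(X;Y|\tilde X)$, the loss is at most $1+\log(1+4g+4J^2)$. Finally, $g\le r/h+1$ and $J^2\le2+4.2\log^2h$. So $1+4g+4J^2\le17(r/h+\log^2h)$, and $1+\log17<4$.
\end{proof}

\section{Summary and Conclusion}
\label{sec:summary}

For stage-dependent weighted squared errors, the worst-case loss of $r$-stage successive refinement with horizon $h$ is $\frac12\log(r/h+\log h)$ per dimension, up to an absolute constant. The same law holds for long individual sequences over finite alphabets, where LZ random codebooks attain it. This gives a quantitative form to the observation of \cite{merhav26} that a short lookahead is insufficient: a fixed depth gains only a constant, while a depth of order $r/\log r$ gains all but a constant of what is available. For this worst-case guarantee, the lookahead needs only the distortion measures and not the data.

Two questions remain open. For general norms with full lookahead, Theorem~\ref{thm:norms} places the loss between $\log\log r$ and $2\log\log r$, up to additive constants, and we have not determined the coefficient. Also, the lower bound of Theorem~\ref{thm:main} uses a dimension that grows with $r$. Proposition~\ref{prop:plane} shows that a fixed horizon has unbounded loss in dimension two, but we have not determined the exact law for a fixed dimension.

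\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proof of the determinant inequality}
\label{app:det}

The proof interpolates between $B(t)$ and the content of the queue at time $t$. This produces two terms that diverge as the interpolation approaches its endpoint. They cancel after integration over $t$.

\begin{proof}[Proof of Lemma~\ref{lem:det}]
\emph{The queue.} Extend $Q$ to $[0,1)$ by right continuity. For $0\le s<1$, let
\[
M(s)=\sum_{j:\,t_{j-1}\le s}G_j-\int_0^sQ(u)\,du .
\]
If $t_{k-1}\le s<t_k$, then (\ref{eq:queue}) gives $M(s)\succeq(t_k-s)Q_k\succ0$. Let $\theta_1(s)\ge\dots\ge\theta_m(s)$ be the eigenvalues of $M(s)^{1/2}Q(s)^{-1}M(s)^{1/2}$. They are bounded above, and they are at least $t_k-s$ on $[t_{k-1},t_k)$. So each $\log\theta_i$ is integrable. The function $\log\det B$ is integrable too, because $B(t)\succeq M(0)\succ0$ and the singularities of $\log\det B$ are logarithmic.

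\emph{The interpolation.} Fix $t\in(0,1)$ different from all the $t_j$. For $0\le s<t$, define
\[
F(s)=\frac{M(s)}{t-s}+\sum_{j:\,s<t_{j-1}<t}\frac{G_j}{t-t_{j-1}} .
\]
Then $F(0)=B(t)$. When $s$ reaches $t_{j-1}$, the matrix $G_j/(t-s)$ moves from the sum to the first term. So $F$ is continuous and piecewise smooth. We have two lower bounds,
\begin{equation}\label{eq:Flower}
F(s)\succeq\frac{M(s)}{t-s},
\qquad
F(s)\succeq\frac{M(t)+\int_s^tQ(u)\,du}{t-s}\succeq\frac{M(t)}{t-s}+Q(s).
\end{equation}
The first omits the sum. The second replaces each denominator $t-t_{j-1}$ by the larger $t-s$, and then uses the monotonicity of $Q$.

By (\ref{eq:Flower}), the matrix $M(s)^{1/2}F(s)^{-1}M(s)^{1/2}$ is dominated both by $(t-s)I_m$ and by $M(s)^{1/2}Q(s)^{-1}M(s)^{1/2}$. Its $i$-th largest eigenvalue is therefore at most $\min\{t-s,\theta_i(s)\}$. Away from the points $t_j$,
\[
F'(s)=\frac{M(s)}{(t-s)^2}-\frac{Q(s)}{t-s}\preceq\frac{M(s)}{(t-s)^2}.
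\]
Consequently,
\begin{equation}\label{eq:deriv}
\frac d{ds}\log\det F(s)=\tr\big(F(s)^{-1}F'(s)\big)\le\sum_{i=1}^m\frac{\min\{t-s,\theta_i(s)\}}{(t-s)^2}.
\end{equation}
Let $0<\delta<t$. The second bound in (\ref{eq:Flower}) gives $F(t-\delta)\succeq M(t)/\delta$, and $\det M(t)=\det Q(t)\prod_i\theta_i(t)$. Integrating (\ref{eq:deriv}) over $0\le s\le t-\delta$, we obtain
\begin{equation}\label{eq:pointwise}
\log\frac{\det Q(t)}{\det B(t)}\le\sum_{i=1}^m\left[\int_0^{t-\delta}\frac{\min\{t-s,\theta_i(s)\}}{(t-s)^2}\,ds-\log\frac{\theta_i(t)}\delta\right].
\end{equation}

\emph{The cancellation.} For every $\theta>0$,
\[
\int_\delta^\infty\frac{\min\{a,\theta\}}{a^2}\,da\le1+\log\frac{\max\{\theta,\delta\}}\delta .
\]
Integrate (\ref{eq:pointwise}) over $\delta<t<1$. In the double integral, exchange the order of integration and substitute $a=t-s$. This gives
\[
\int_\delta^1\log\frac{\det Q(t)}{\det B(t)}\,dt\le m+\sum_{i=1}^m\left[\int_0^1\log\max\{\theta_i(s),\delta\}\,ds-\int_\delta^1\log\theta_i(t)\,dt+\delta\log\frac1\delta\right].
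\]
As $\delta\to0$, each bracket tends to zero by dominated convergence, and the lemma follows.
\end{proof}

\end{document}
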